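# Regularized α-logarithmic negativity is an assisted exact entanglement cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-logarithmic negativities of Wang and Wilde connect the logarithmic negativity (α = 1) to the κ-entanglement (α = ∞). The latter, once regularized, is the exact entanglement cost under channels that completely preserve positivity of the partial transpose (C-PPT-P channels). We show that every member of the family becomes such a cost when states on which it is small are supplied for free. For each α ∈ [1,∞], we construct one sequence of very large private states whose α-logarithmic negativities tend to zero. With its help, the exact C-PPT-P cost of every finite-dimensional state, and of the parallel simulation of every finite-dimensional channel, equals the regularized α-logarithmic negativity. At α = 1 no regularization is needed, so the logarithmic negativity and the Holevo–Werner bound are assisted costs for all such states and channels. We also prove that any set of states of dimension at most $D$ can be generated from a single state whose α-logarithmic negativities exceed the largest in the set by $O(\log\log D)$. This order is optimal for 1 < α < ∞. Finally, we determine all homogeneous linear inequalities among finitely many of the regularized measures.

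## I. Introduction

An entanglement measure is best understood when it is the answer to an operational question. Exact preparation of a state from ebits by C-PPT-P channels [4] has been a productive source of such questions. Two measures arise from it, the logarithmic negativity [2,3] and the κ-entanglement [6]:

$$E_N(\rho)\equiv\log\|\rho^\Gamma\|_1,\qquad E_\kappa(\rho)\equiv\log\min\{\operatorname{Tr}S:\ -S\le\rho^\Gamma\le S,\ S^\Gamma\ge0\},$$

where Γ is the partial transpose. The exact cost is the regularization of $E_\kappa$ [6]. This regularization cannot be dropped [7], although it can be evaluated by a single semidefinite program [8]. The cost equals $E_N$ when $|\rho^\Gamma|^\Gamma\ge0$ [5], and to leading order for large random states [9], but in general it is larger.

Wang and Wilde [1] joined these two measures by an increasing family of monotones $E_N^\alpha$, $\alpha\in[1,\infty]$. The underlying divergence has since been used in converse bounds for hypothesis exclusion [14], but we know of no task that gives a meaning to $E_N^\alpha$ for $1<\alpha<\infty$. There are many ways to interpolate between two monotones, so one may ask whether anything operational singles out this one.

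The theory already treats states with $E_N^\alpha=0$ as free, since these are the PPT states. We therefore ask what a state costs if auxiliary states with *nearly* zero $E_N^\alpha$ are free as well. *We show that the cost is then the regularized α-logarithmic negativity, and that for each α one sequence of auxiliary states attains it for all targets.* Our results, all for finite-dimensional systems and C-PPT-P channels, are as follows.

1. Every set of states of dimension at most $D$ has a common ancestor, that is, a state that can be converted exactly into each of them. Its α-logarithmic negativities can be kept within $O(\log\log D)$ of the largest values in the set, for all α at once (Theorem 1). For $1<\alpha<\infty$, this order cannot be improved (Proposition 4).
2. For each α, there are states $\eta_n$ with $E_N^\alpha(\eta_n)\le1/n$ that bring the exact cost of every state to its regularized α-logarithmic negativity (Theorems 2 and 3). The same holds for the parallel simulation of point-to-point channels (Theorem 5).
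3. The regularized measure is nonnegative, nondecreasing and convex in $1-1/\alpha$. Conversely, every such function is attained at any $k$ prescribed orders to within $\log(k+2)$ (Theorem 4). In particular, different orders give different costs.

The auxiliary states are consumed by the protocol. Their dimension is finite but very large, and we do not try to reduce it. We make no additivity claim for $\alpha>1$.

Two earlier works interpret $E_N$ on all states, under different rules. Ref. [10] allows maps that are not completely positive. Ref. [11] allows a battery, chosen to suit the transformation, which may be altered provided that its logarithmic negativity does not drop. Here the maps are quantum channels, and the auxiliary state has vanishing negativity and is independent of the target. Correlated catalysts also change the exact cost [12,13], but they lead to a different quantity, the broadcast regularization of $E_\kappa$ [13].

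The idea of a single auxiliary family that serves all targets comes from embezzlement [15]. Our auxiliary states are private states [16], and the use of swaps and Hadamard matrices to make the negativity of such states small goes back to [16–18]. We combine these with random Cayley graphs [19] and with a dyadic decomposition of the kind used in real interpolation theory [20].

The paper is organized as follows. Section II fixes definitions. Section III constructs the private states, and Section IV shows what can be prepared from them. Sections V, VI and VII treat common ancestors, the assisted cost, and the dependence on α. Section VIII extends the cost theorem to channels, and Section IX concludes.

## II. α-Logarithmic negativity and assisted cost

Logarithms are to base two, and the dimension of a bipartite state is its total dimension. We write π for the maximally mixed state, $\Phi_m$ for the maximally entangled state of Schmidt rank $m$, and $F$ for the swap, so that $F^\Gamma=m\Phi_m$. An operator is *diagonal* if it is diagonal in the product basis that defines Γ.

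A channel with Choi operator $J$ acts as $Y\mapsto\operatorname{Tr}_{\rm in}[(Y^T\otimes I)J]$. It is C-PPT-P if $J^\Gamma\ge0$, with Γ acting on Bob's input and output. We write $\tau\to\rho$ if some C-PPT-P channel maps τ exactly to ρ.

Throughout, we set

$$s\equiv1-1/\alpha\in[0,1].$$

For Hermitian $X$ supported on the support of $\sigma\ge0$, define [1]

$$\mu_\alpha(X\|\sigma)\equiv\|\sigma^{-s/2}X\sigma^{-s/2}\|_\alpha,\qquad E_N^\alpha(\rho)\equiv\inf_{\sigma\ \text{a PPT state}}\log\mu_\alpha(\rho^\Gamma\|\sigma).$$

We use the following facts from [1].

- The infimum may be restricted to positive definite σ.
- The function $\mu_\alpha$ does not increase when a channel acts on both arguments.
- The measure $E_N^\alpha$ is nonnegative and nondecreasing in α, with $E_N^1=E_N$ and $E_N^\infty=E_\kappa$.
- It is subadditive, does not increase under C-PPT-P channels, and equals $\log m$ on $\Phi_m$.

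By subadditivity, the regularization $\overline E{}_N^\alpha(\rho)\equiv\lim_n\frac1nE_N^\alpha(\rho^{\otimes n})$ exists and is at most $E_N^\alpha(\rho)$. In dimension $D$ we have $E_N^\alpha\le E_\kappa\le\log D$.

We also use Stein's interpolation theorem (see [21]). Let $G(z)$ be a bounded holomorphic matrix function on the strip $x_0\le\operatorname{Re}z\le x_1$, with $\|G(z)\|_{p_i}\le M_i$ on the line $\operatorname{Re}z=x_i$. Then, for $\theta\in[0,1]$,

$$\|G((1-\theta)x_0+\theta x_1)\|_p\le M_0^{1-\theta}M_1^\theta,\qquad \frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1}.\tag{1}$$

**Lemma 1.** Let $X$ and $X_j$ be nonzero Hermitian operators.

(a) If $\sigma'\ge\lambda\sigma>0$ with $\lambda>0$, then $\mu_\alpha(X\|\sigma')\le\lambda^{-s}\mu_\alpha(X\|\sigma)$.

(b) If $X=\sum_jX_j$ and $m_j\equiv\mu_\alpha(X_j\|\sigma_j)$ for PPT states $\sigma_j$, then $\mu_\alpha(X\|\sigma)\le\sum_jm_j$ for some PPT state σ.

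(c) For $\sigma>0$, the function $\log\mu_\alpha(X\|\sigma)$ is convex in $s$.

**Proof.** Operator monotonicity of $x^s$ gives $\|\sigma'^{-s/2}\sigma^{s/2}\|_\infty\le\lambda^{-s/2}$, which implies (a). For (b), put $p_j=m_j/\sum_im_i$. Then $\mu_\alpha(\bigoplus_jX_j\|\bigoplus_jp_j\sigma_j)=\sum_jm_j$, and summing the blocks is a channel. Part (c) is (1) for $G(z)=\sigma^{-z/2}X\sigma^{-z/2}$. ∎

**Definition 1 (Assisted exact cost).** Let $m(\rho|\eta)$ be the least integer $m\geq1$ such that $\Phi_m\otimes\eta\to\rho$. For a sequence of states $\boldsymbol\eta=(\eta_n)_n$, let

$$C(\rho|\boldsymbol\eta)\equiv\limsup_{n\to\infty}\frac1n\log m(\rho^{\otimes n}|\eta_n).$$

The sequence is *α-negligible* if $E_N^\alpha(\eta_n)=o(n)$.

Monotonicity and subadditivity give the converse bound

$$\log m(\rho|\eta)\ge E_N^\alpha(\rho)-E_N^\alpha(\eta).\tag{2}$$

The next two sections supply the protocol that matches it.

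## III. Private states with prescribed α-logarithmic negativities

**Definition 2.** A *list* $\mathcal L$ is a finite nonempty family of triples $(w_c,t_c,t_c')$ with $w_c>0$ and $t_c,t_c'\ge1$. We call the index $c$ a *color*, and we set

$$\phi_{\mathcal L}(s)\equiv2\sum_cw_c\,(t_ct_c')^{s/2}.$$

The list $\lambda\mathcal L$ is obtained by multiplying every weight $w_c$ by λ.

We associate to each list a sequence of states. After partial transposition, the color $c$ contributes a block of trace norm about $w_c$. This block connects two subspaces that fill fractions of about $1/t_c$ and $1/t_c'$ of two diagonal subspaces. Before partial transposition, each color by itself nearly reproduces the support projector of the state.

**Proposition 1.** For every list $\mathcal L$, there are private states $\gamma_r$, defined for all large integers $r$, with the following structure (we suppress the index $r$). We have $\gamma=P/\operatorname{Tr}P$ for a real projector $P$. There are numbers $v_c\to w_c$, mutually orthogonal diagonal projectors $Q_0,Q_c,Q_c'$, and partial isometries $H_c$ with

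$$\Pi_c\equiv H_cH_c^\dagger\le Q_c,\qquad\Pi_c'\equiv H_c^\dagger H_c\le Q_c',$$

such that:

(a) The partial transpose of γ is

$$\gamma^\Gamma=\frac{Q_0}{\operatorname{Tr}Q_0}+\sum_cv_c\frac{H_c+H_c^\dagger}{\operatorname{Tr}\Pi_c}.$$

(b) The operators

$$\Delta_c\equiv H_c^\Gamma/v_c-P,\qquad K_c\equiv\Pi_c^\Gamma-Q_c/t_c,\qquad K_c'\equiv\Pi_c'^{\,\Gamma}-Q_c'/t_c'$$

are annihilated by $P$ on both sides, and their operator norms tend to zero as $r\to\infty$.

**Proof.** *Step 1: random sets.* Put $q=2^r$, $w=\sum_cw_c$, and $N=2\lceil qw\rceil+1$. Independently for each pair $\{g,-g\}\subset\mathbb Z_N\setminus\{0\}$, draw a color $c$ with probability $w_c/w$, and place one of the two elements, chosen uniformly, in a set $\mathcal C_c$. Form $\mathcal G_c,\mathcal G_c'\subseteq\mathbb F_2^r$ by including each element independently with probability $1/t_c$ and $1/t_c'$, respectively.

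Consider the character sums of these sets. There are $O(q)$ of them, each a sum of $O(q)$ independent bounded terms. By Hoeffding's inequality and the union bound, we can fix an outcome in which all of them lie within $O(\sqrt{q\log q})$ of their means. Then $v_c\equiv|\mathcal C_c|/q\to w_c$, and

$$\max_{\xi\ne0}\frac1{|\mathcal C_c|}\Big|\sum_{g\in\mathcal C_c}e^{2\pi\mathrm i g\xi/N}\Big|\to0,\qquad\max_u\Big|\beta_c(u)-\frac{\delta_{u,0}}{t_c}\Big|\to0,\tag{3}$$

where $\beta_c(u)\equiv q^{-1}\sum_{g\in\mathcal G_c}(-1)^{u\cdot g}$. The analogous statement holds for $\mathcal G_c'$.

Call $(i,k)\in\mathbb Z_N^2$ an *arc of color $c$* if $k-i\in\mathcal C_c$. For $i\neq k$, exactly one of $(i,k)$ and $(k,i)$ is an arc, and it has exactly one color.

*Step 2: sign matrices.* For an arc $(i,k)$ of color $c$, let $\mathcal X_{ik}=\mathbb F_2^r\times\mathcal G_c'$ and $\mathcal X_{ki}=\mathbb F_2^r\times\mathcal G_c$. Define a matrix with rows indexed by $\mathcal X_{ik}$ and columns by $\mathcal X_{ki}$:

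$$M_c\big((u,g'),(u',g)\big)=(-1)^{u\cdot g+u'\cdot g'}.$$

Summing over $(u',g)$ gives $M_cM_c^\dagger=q^2p_c$, where $p_c$ has entries $\beta_c(u+\tilde u)\,\delta_{g',\tilde g'}$. Thus $p_c$ is a projector of rank $|\mathcal G_c||\mathcal G_c'|$. By (3), the entries of $p_c-I/t_c$ tend to zero uniformly. In the same way, $M_c^\dagger M_c=q^2p_c'$ for a projector $p_c'$, and the entries of $p_c'-I/t_c'$ tend to zero uniformly.

*Step 3: the state.* Let Ω be the set of arrays $\omega=(\omega_{ik})_{i\ne k}$ with $\omega_{ik}\in\mathcal X_{ik}$. Let $a_i(\omega)$ consist of the key value $i$ together with ω *with its $i$th column deleted*. Let $b_i(\omega)$ consist of $i$ together with ω *with its $i$th row deleted*. The distinct values of these labels index orthonormal bases for Alice and for Bob. Set

$$U_i=\sum_\omega\epsilon_i(\omega)\,|a_i(\omega)\rangle|b_i(\omega)\rangle\langle\omega|,\qquad\epsilon_i(\omega)=\prod_{k:\,(i,k)\text{ an arc}}M_{c(i,k)}(\omega_{ik},\omega_{ki}),$$

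where $c(i,k)$ is the color of the arc. The pair $(a_i(\omega),b_i(\omega))$ determines ω, so the $U_i$ are isometries with orthogonal ranges. Hence

$$P=\frac1N\sum_{i,k}U_iU_k^\dagger$$

is a real projector of rank $|\Omega|$. The state $\gamma=P/|\Omega|$ is a private state with $N$ key values. Let $Q_0=\sum_iU_iU_i^\dagger$, a diagonal projector of rank $N|\Omega|$.

*Step 4: the partial transpose.* Fix an arc $(i,k)$ of color $c$. Write $\omega=(x,y,z)$, where $x=\omega_{ik}$, $y=\omega_{ki}$, and $z$ collects the other entries. Column $i$ and row $k$ meet only at $y$. Therefore $(a_i(\omega),b_k(\omega))$ is an injective function of $(x,z)$, and *both* labels contain $x$. Likewise, $(a_k(\omega),b_i(\omega))$ is an injective function of $(y,z)$, and both labels contain $y$. Define isometries

$$V_{ik}|x,z\rangle=|a_i(\omega)\rangle|b_k(\omega)\rangle,\qquad V_{ki}|y,z\rangle=|a_k(\omega)\rangle|b_i(\omega)\rangle.$$

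We have $\epsilon_i(\omega)\epsilon_k(\omega)=M_c(x,y)\chi(z)$ for some sign $\chi(z)$, and so

$$(U_iU_k^\dagger)^\Gamma=V_{ik}\,(M_c\otimes\operatorname{diag}\chi)\,V_{ki}^\dagger.$$

With all sums over the arcs $(i,k)$ of color $c$, set

$$H_c=\frac1q\sum(U_iU_k^\dagger)^\Gamma,\qquad Q_c=\sum V_{ik}V_{ik}^\dagger,\qquad Q_c'=\sum V_{ki}V_{ki}^\dagger.$$

Different ordered pairs of key values label orthogonal subspaces. It follows that the projectors $Q_0,Q_c,Q_c'$ are mutually orthogonal and that

$$\Pi_c=\sum V_{ik}(p_c\otimes I)V_{ik}^\dagger,\qquad\Pi_c'=\sum V_{ki}(p_c'\otimes I)V_{ki}^\dagger.$$

There are $N|\mathcal C_c|$ arcs of color $c$, and each contributes $|\Omega|/q^2$ to $\operatorname{Tr}\Pi_c$. Thus $\operatorname{Tr}\Pi_c=N|\Omega|v_c/q$. Since $N|\Omega|\gamma^\Gamma=Q_0+q\sum_c(H_c+H_c^\dagger)$, we obtain (a).

*Step 5: the error terms.* Under the isometry $\sum_i\langle i|\otimes U_i$, the operator $H_c^\Gamma/v_c$ corresponds to $\mathsf A_c\otimes I$. Here $\mathsf A_c$ is the adjacency matrix of the arcs of color $c$, divided by $|\mathcal C_c|$. This matrix is circulant. It has eigenvalue one on the constant vector, which corresponds to $P$, and its other eigenvalues tend to zero by (3). This proves the claim for $\Delta_c$.

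Next, $K_c=(\Pi_c-Q_c/t_c)^\Gamma$ is the sum over arcs of color $c$ of

$$\sum_{x,\tilde x,z}(p_c-I/t_c)_{x\tilde x}\ |a_i(x,z),b_k(\tilde x,z)\rangle\langle a_i(\tilde x,z),b_k(x,z)|.$$

The pair $(a_i(x,z),b_k(\tilde x,z))$ determines $(x,\tilde x,z)$. Hence $K_c$ has at most one nonzero entry in each row and column, and $\|K_c\|_\infty\to0$ by Step 2. It is supported on unequal key values, whereas $P$ is supported on equal ones. The same argument applies to $K_c'$. ∎

**Proposition 2.** As $r\to\infty$, both $E_N^\alpha(\gamma_r)$ and $\overline E{}_N^\alpha(\gamma_r)$ converge to $\log(1+\phi_{\mathcal L}(s))$, uniformly in $\alpha\in[1,\infty]$.

**Proof.** Since $\operatorname{Tr}[Q_cK_c]=\operatorname{Tr}\Pi_c-\operatorname{Tr}Q_c/t_c$, we have $\operatorname{Tr}Q_c/\operatorname{Tr}\Pi_c\to t_c$. Likewise, $\operatorname{Tr}Q_c'/\operatorname{Tr}\Pi_c\to t_c'$. For the diagonal state $\sigma_c=\frac12(Q_c/\operatorname{Tr}Q_c+Q_c'/\operatorname{Tr}Q_c')$,

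$$\mu_\alpha\Big(v_c\frac{H_c+H_c^\dagger}{\operatorname{Tr}\Pi_c}\,\Big\|\,\sigma_c\Big)=2v_c\Big(\frac{\operatorname{Tr}Q_c\operatorname{Tr}Q_c'}{(\operatorname{Tr}\Pi_c)^2}\Big)^{s/2}.$$

The first term in Proposition 1(a) is itself a PPT state. Lemma 1(b) therefore gives $2^{E_N^\alpha(\gamma)}\le1+\phi_{\mathcal L}(s)+o(1)$.

For the lower bound, let

$$Z=Q_0+\sum_c(t_c\Pi_c+t_c'\Pi_c'),\qquad W=Z^{s/2}\Big[Q_0+\sum_c(H_c+H_c^\dagger)\Big]Z^{s/2}.$$

The operator in brackets is a contraction. Proposition 1 gives $\|Z^\Gamma\|_\infty\le1+o(1)$ and

$$\operatorname{Tr}[W\gamma^\Gamma]=1+2\sum_cv_c(t_ct_c')^{s/2}.$$

Let σ be a positive definite PPT state of $n$ copies. By Hölder's inequality and the Araki–Lieb–Thirring inequality [22],

$$\|\sigma^{s/2}W^{\otimes n}\sigma^{s/2}\|_{1/s}\le\|\sigma^{s/2}(Z^{\otimes n})^s\sigma^{s/2}\|_{1/s}\le\big(\operatorname{Tr}[\sigma Z^{\otimes n}]\big)^s\le\|Z^\Gamma\|_\infty^{ns}.$$

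The last step uses that $\sigma^\Gamma$ is a state. At $s=0$, the bound just says that $W$ is a contraction. Another use of Hölder's inequality gives

$$(\operatorname{Tr}[W\gamma^\Gamma])^n\le\|Z^\Gamma\|_\infty^{ns}\,\mu_\alpha\big((\gamma^\Gamma)^{\otimes n}\|\sigma\big).$$

Thus $\overline E{}_N^\alpha(\gamma)\ge\log(1+\phi_{\mathcal L}(s))-o(1)$. All the error terms are uniform in $s$. ∎

## IV. Exact conversions from the private states

We first identify a class of states that can be prepared from $\gamma_r$. We then show that membership in this class follows from bounds on the α-logarithmic negativities.

**Definition 3.** A list $\mathcal L$ *covers* a state $\rho_{AB}$ if there are a state σ, with $\sigma\ge\pi/2$ and $\sigma^\Gamma\ge\pi/2$, and operators $X_c,S_c,S_c'$ such that

$$\rho^\Gamma=\sigma+\sum_c(X_c+X_c^\dagger),\qquad\begin{pmatrix}S_c&X_c\\X_c^\dagger&S_c'\end{pmatrix}\ge0,\tag{4}$$

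$$\operatorname{Tr}S_c\le w_c,\quad\operatorname{Tr}S_c'\le w_c,\qquad S_c\le w_ct_c\,\sigma,\quad S_c'\le w_ct_c'\,\sigma.\tag{5}$$

**Proposition 3.** Fix a list $\mathcal L$ and positive integers $m$ and $D$. For all sufficiently large $r$, we have $\Phi_m\otimes\gamma_r\to\rho$ for every state ρ of dimension at most $D$ that is covered by $(m/8)\mathcal L$.

**Proof.** We use only the orthogonality relations and part (b) of Proposition 1. These hold for $\Phi_m\otimes\gamma$ and the list $m\mathcal L$ after the replacements

$$P\mapsto\Phi_m\otimes P,\quad H_c\mapsto F\otimes H_c,\quad Q_c\mapsto I\otimes Q_c,\quad Q_c'\mapsto I\otimes Q_c',\quad v_c\mapsto mv_c.$$

So we may assume that $m=1$. For large $r$ we have $w_c/8\le v_c/5$, and hence (5) holds with $v_c/5$ in place of $w_c$.

On the resource system tensored with $AB$, define

$$\Theta=\sum_c\frac1{v_c}\Big[H_c\otimes X_c+H_c^\dagger\otimes X_c^\dagger+\Big(\Pi_c-\frac{Q_c}{t_c}\Big)\otimes S_c+\Big(\Pi_c'-\frac{Q_c'}{t_c'}\Big)\otimes S_c'\Big],$$

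and define $J$ through

$$J^\Gamma=I\otimes\sigma+\Theta-\operatorname{Tr}_{AB}[\Theta]\otimes\pi.\tag{6}$$

Then $\operatorname{Tr}_{AB}J=I$.

We first show that $J^\Gamma\ge0$. Write $H_c$ as a sum of rank-one partial isometries, and apply the block inequality in (4) to each term. This gives

$$\pm(H_c\otimes X_c+H_c^\dagger\otimes X_c^\dagger)\le\Pi_c\otimes S_c+\Pi_c'\otimes S_c'.$$

Consequently,

$$-\sum_c\frac1{v_c}\Big(\frac{Q_c\otimes S_c}{t_c}+\frac{Q_c'\otimes S_c'}{t_c'}\Big)\le\Theta\le\sum_c\frac2{v_c}\big(\Pi_c\otimes S_c+\Pi_c'\otimes S_c'\big).$$

By (5) and orthogonality, $\Theta\ge-\frac15I\otimes\sigma$ and $\operatorname{Tr}_{AB}\Theta\le\frac25I$. Therefore $J^\Gamma\ge I\otimes(\frac45\sigma-\frac25\pi)\ge0$.

We next show that $J\ge0$. Proposition 1(b) and (4) give $\Theta^\Gamma=P\otimes(\rho-\sigma^\Gamma)+\Xi$, where

$$\Xi=\sum_c\Big[\Delta_c\otimes X_c^\Gamma+\Delta_c^\dagger\otimes(X_c^\dagger)^\Gamma+\frac{K_c\otimes S_c^\Gamma+K_c'\otimes S_c'^{\,\Gamma}}{v_c}\Big].$$

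Since $\operatorname{Tr}[\rho-\sigma^\Gamma]=0$, it follows that

$$J=P\otimes\rho+(I-P)\otimes\sigma^\Gamma+\Xi-\operatorname{Tr}_{AB}[\Xi]\otimes\pi.\tag{7}$$

The last two terms are supported on $(I-P)\otimes I$, and each has norm at most $\|\Xi\|_\infty$. The operators $X_c,S_c,S_c'$ have trace norm at most $w_c$, and $\|Y^\Gamma\|_\infty\le\|Y\|_2\le\|Y\|_1$ for every $Y$. Hence $\|\Xi\|_\infty\to0$, uniformly over all covered states. As $\sigma^\Gamma\ge I/(2D)$, we conclude that $J\ge0$ for large $r$.

Thus $J$ is the Choi operator of a C-PPT-P channel. Since $\gamma^T=\gamma$ is supported on $P$, equation (7) shows that this channel maps γ exactly to ρ. ∎

For the rest of the paper, given $D$, we set $\ell\equiv\lfloor\log D\rfloor+2$. The *dyadic colors* are the integer triples $c=(j,k,h)$ with $0\le j,k<\ell$ and $0\le h\le\min(j,k)$. We assign to them

$$t_c=2^{j-h},\qquad t_c'=2^{k-h}.$$

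There are at most $\ell^3$ dyadic colors.

**Lemma 2.** Let ρ be a state of dimension at most $D$.

(a) A list with the dyadic colors covers ρ if, for every $c$,

$$w_c\ge9\ell\inf_{\alpha\in[1,\infty]}2^{E_N^\alpha(\rho)}(t_ct_c')^{-s/2}.$$

(b) The single triple $(w,D,D)$ covers ρ if $w\ge2^{E_N(\rho)}$.

**Proof.** (a) We begin by finding one PPT state that is nearly optimal at all orders. For $i=0,\dots,\ell$, let $\alpha_i$ be the order with $s=i/\ell$. For $i\ge1$, choose a positive definite PPT state $\sigma_i$ with $\mu_{\alpha_i}(\rho^\Gamma\|\sigma_i)\le2\cdot2^{E_N^{\alpha_i}(\rho)}$, and put

$$\sigma=\frac\pi2+\frac1{2\ell}\sum_{i=1}^\ell\sigma_i.$$

Then $\sigma,\sigma^\Gamma\ge\pi/2$, and the eigenvalues of σ lie in $(2^{-\ell},1]$. By Lemma 1(a), $\mu_{\alpha_i}(\rho^\Gamma\|\sigma)\le4\ell\,2^{E_N^{\alpha_i}(\rho)}$. This bound also holds trivially for $i=0$. For $i/\ell\le s\le(i+1)/\ell$, we have

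$$\mu_\alpha(\rho^\Gamma\|\sigma)\le\|\sigma^{-1}\|_\infty^{1/\ell}\,\mu_{\alpha_i}(\rho^\Gamma\|\sigma)\le8\ell\,2^{E_N^\alpha(\rho)}.$$

Put $X=\rho^\Gamma-\sigma$. Since $\mu_\alpha(\sigma\|\sigma)=1$, we obtain

$$\mu_\alpha(X\|\sigma)\le9\ell\,2^{E_N^\alpha(\rho)}\quad\text{for all }\alpha.\tag{8}$$

Let $\Sigma_j$ be the spectral projector of σ for the interval $(2^{-j-1},2^{-j}]$. Its rank is less than $2^{j+1}$, and $\Sigma_j\le2^{j+1}\sigma$. Order the singular values of $\Sigma_jX\Sigma_k$ decreasingly, starting from index one. For $c=(j,k,h)$, let $Y_c$ be the part of the singular value decomposition with indices in $[2^h,2^{h+1})$. The rank bound shows that $X=\sum_cY_c$, where the sum is over the dyadic colors.

Let $y_c=\|Y_c\|_\infty$ and $a_c=2^hy_c$. If $y_c>0$, then at least $2^h$ singular values of the block are at least $y_c$. Therefore

$$2^{h/\alpha}y_c\le\|\Sigma_jX\Sigma_k\|_\alpha\le2^{-(j+k)s/2}\mu_\alpha(X\|\sigma).$$

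This says that $a_c(t_ct_c')^{s/2}\le\mu_\alpha(X\|\sigma)$ for all α, and so $a_c\le w_c$ by (8).

Now take $X_c=Y_c/2$, $S_c=|Y_c^\dagger|/2$, and $S_c'=|Y_c|/2$. Condition (4) holds because $X$ is Hermitian. Moreover, $\operatorname{Tr}S_c\le a_c$ and $S_c\le y_c\Sigma_j/2\le a_ct_c\sigma$. The same bounds hold for $S_c'$ with $t_c'$ in place of $t_c$, which proves (5).

(b) Take $\sigma=\pi$, $X_c=(\rho^\Gamma-\pi)/2$, and $S_c=S_c'=|X_c|$. Then $\operatorname{Tr}S_c\le w$ and $S_c\le wI\le wD\pi$. ∎

## V. Common ancestors

### A. Existence

A maximally entangled state generates every state whose κ-entanglement is sufficiently below its own, with a gap of only $O(1)$ [6]. The private states play this role for the whole family at once.

**Theorem 1 (Common ancestor).** Let $\mathcal F$ be a nonempty set of bipartite states of dimension at most $D$, and let $f(\alpha)=\sup_{\rho\in\mathcal F}E_N^\alpha(\rho)$. There is a private state γ such that $\gamma\to\rho$ for every $\rho\in\mathcal F$, and

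$$f(\alpha)\le E_N^\alpha(\gamma)\le f(\alpha)+4\log\ell+8\qquad\text{for all }\alpha\in[1,\infty].$$

There is also a private state $\gamma'$ such that $\gamma'\to\rho$ for every $\rho\in\mathcal F$ and $E_N(\gamma')\le f(1)+5$.

**Proof.** Give the dyadic colors the weights $w_c=72\ell\inf_\alpha2^{f(\alpha)}(t_ct_c')^{-s/2}$. By Lemma 2(a), the list $\mathcal L/8$ covers every state in $\mathcal F$. Proposition 3 with $m=1$ then gives the conversions for large $r$, and the lower bound follows from monotonicity. Since $1+\phi_{\mathcal L}(s)\le145\,\ell^42^{f(\alpha)}$, the upper bound follows from Proposition 2.

For $\gamma'$, use Lemma 2(b) and the single triple $(8\cdot2^{f(1)},D,D)$, for which $1+\phi_{\mathcal L}(0)\le17\cdot2^{f(1)}$. ∎

### B. No constant overhead at intermediate orders

The overhead is bounded by a constant when only $\alpha=1$, or only $\alpha=\infty$, is constrained. At every other order, it must grow as $\log\log D$.

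**Proposition 4.** Let $1<\alpha<\infty$, and let $k$ be a positive integer. There are $k$ states of dimension at most $2^{12k}$, each with $E_N^\alpha\le1$, such that every common ancestor τ of them satisfies

$$E_N^\alpha(\tau)\ge\min(s,1-s)\log k-1.$$

**Proof.** Let $t\geq2$ be a power of two, and let $x,y$ range over $\mathbb F_2^{2\log t}$. Define

$$O=\sum_x|xx\rangle\langle xx|,\qquad V=\sum_{x,y}(-1)^{x\cdot y}|xy\rangle\langle yx|.$$

Then $V$ is a Hermitian unitary, $\operatorname{Tr}V=\operatorname{Tr}[VO]=0$, and $(V^\Gamma/t)^2=O$. With $F$ the swap on $\mathbb C^t\otimes\mathbb C^t$, it follows that

$$\rho_t=t^{-4}\big(O\otimes I+t^{-s-1}V^\Gamma\otimes F\big)$$

is a state of dimension $t^6$, and

$$\rho_t^\Gamma=t^{-4}O\otimes I+t^{-4-s}V\otimes\Phi_t.$$

The first term is a diagonal state. The second has $\mu_\alpha=1$ relative to the diagonal state $t^{-5}I\otimes\sum_i|ii\rangle\langle ii|$. Lemma 1(b) gives $E_N^\alpha(\rho_t)\le1$.

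Take $t_j=4^j$ for $j=1,\dots,k$, and suppose that C-PPT-P channels $\Lambda_j$ map τ to $\rho_{t_j}$. Let $\mathcal M_j=\Gamma\circ\Lambda_j\circ\Gamma$ and $G_j=\mathcal M_j^\dagger(V\otimes\Phi_{t_j})$. Then $\|G_j\|_\infty\le1$ and $\operatorname{Tr}[G_j\tau^\Gamma]=t_j^{-s}$.

Let σ be a positive definite PPT state. We have $\pm G_j\le\mathcal M_j^\dagger(I\otimes\Phi_{t_j})$, and $\mathcal M_j(\sigma)$ is a PPT state. Hence

$$\|\sigma^{1/2}G_j\sigma^{1/2}\|_1\le\operatorname{Tr}[\mathcal M_j(\sigma)(I\otimes\Phi_{t_j})]\le1/t_j.$$

Consider $G(z)=\sum_jt_j^z\sigma^{z/2}G_j\sigma^{z/2}$. We have $\|G(z)\|_\infty\le k$ on $\operatorname{Re}z=0$ and $\|G(z)\|_1\le k$ on $\operatorname{Re}z=1$. On $\operatorname{Re}z=1/2$,

$$\|G(z)\|_2^2\le\sum_{i,j}\sqrt{t_it_j}\,\big|\operatorname{Tr}[\sigma^{1/2}G_i\sigma^{1/2}G_j]\big|\le\sum_{i,j}2^{-|i-j|}\le3k.$$

Applying (1) on the half-strip that contains $s$, we get $\|G(s)\|_{1/s}\le\sqrt3\,k^{\max(s,1-s)}$. Finally,

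$$k=\operatorname{Tr}[G(s)\,\sigma^{-s/2}\tau^\Gamma\sigma^{-s/2}]\le\sqrt3\,k^{\max(s,1-s)}\,\mu_\alpha(\tau^\Gamma\|\sigma).$$

Taking the infimum over σ completes the proof. ∎

## VI. α-Logarithmic negativity as an assisted cost

**Theorem 2 (One-shot cost).** Let $\alpha\in[1,\infty]$, let $D$ be a positive integer, and let $\varepsilon\in(0,1]$. There is a private state η with $E_N^\alpha(\eta)\le\varepsilon$ such that every state ρ of dimension at most $D$ satisfies

$$E_N^\alpha(\rho)-\varepsilon\le\log m(\rho|\eta)\le E_N^\alpha(\rho)+\log(1/\varepsilon)+4\log\ell+9.$$

For $\alpha=1$, one can choose η so that the term $4\log\ell+9$ is replaced by $6$.

**Proof.** The lower bound is (2). Give the dyadic colors the weights

$$w_c=\frac{\varepsilon}{4\ell^3}(t_ct_c')^{-s/2},\tag{9}$$

and let $\eta=\gamma_r$. Then $\log(1+\phi_{\mathcal L}(s))\le\log(1+\varepsilon/2)<\varepsilon$, so $E_N^\alpha(\eta)\le\varepsilon$ for large $r$ by Proposition 2.

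By Lemma 2(a), the list $(m/8)\mathcal L$ covers ρ when $m=\lceil288\,\ell^42^{E_N^\alpha(\rho)}/\varepsilon\rceil$. Since $E_N^\alpha(\rho)\le\log D$, only finitely many values of $m$ occur. One sufficiently large $r$ therefore makes Proposition 3 apply to all of them, which proves the upper bound.

For $\alpha=1$, use instead the single triple $(\varepsilon/4,D,D)$, Lemma 2(b), and $m=\lceil32\cdot2^{E_N(\rho)}/\varepsilon\rceil$. ∎

**Theorem 3 (Asymptotic cost).** For each $\alpha\in[1,\infty]$, there is a sequence $\boldsymbol\eta^\alpha$ of private states with $E_N^\alpha(\eta_n^\alpha)\le1/n$ such that, for every finite-dimensional bipartite state ρ,

$$C(\rho|\boldsymbol\eta^\alpha)=\min_{\boldsymbol\eta\ \alpha\text{-negligible}}C(\rho|\boldsymbol\eta)=\overline E{}_N^\alpha(\rho).$$

In particular, $C(\rho|\boldsymbol\eta^1)=E_N(\rho)$.

**Proof.** By (2), every α-negligible sequence gives a cost of at least $\overline E{}_N^\alpha(\rho)$. Let $\eta_n^\alpha$ be the state built from (9) with $D=2^{n^2}$ and $\varepsilon=1/n$. For large $n$, the dimension of $\rho^{\otimes n}$ is at most $D$, and Theorem 2 gives

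$$\log m(\rho^{\otimes n}|\eta_n^\alpha)=E_N^\alpha(\rho^{\otimes n})+O(\log n).$$

The last claim follows from the additivity of $E_N$. ∎

The theorem also gives an axiomatic characterization of the regularized measures.

**Corollary 1.** Let $E$ be a nonnegative subadditive function of finite-dimensional bipartite states that does not increase under C-PPT-P channels and satisfies $E(\Phi_2)\le1$. Suppose that, for some $\varepsilon>0$, it is bounded on the set of all states with $E_N^\alpha\le\varepsilon$. Then, for every ρ,

$$\lim_{n\to\infty}\frac1nE(\rho^{\otimes n})\le\overline E{}_N^\alpha(\rho).$$

**Proof.** We have $E(\rho^{\otimes n})\le\lceil\log m(\rho^{\otimes n}|\eta_n^\alpha)\rceil+E(\eta_n^\alpha)$, and the last term is bounded for $n\ge1/\varepsilon$. ∎

In particular, if such an $E$ is additive and is bounded above by *any* finite nondecreasing function of $E_N$, then $E\le E_N$.

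**Remark 1.** Theorem 3 does not hold for an arbitrary interpolating family. For $0<s<1$, the measure $(1-s)E_N+sE_\kappa$ is also a faithful, normalized and subadditive monotone. However, a sequence that is negligible for it has $E_\kappa(\eta_n)=o(n)$. By (2), such a sequence cannot lower the exact cost of any state.

## VII. Dependence on α

**Theorem 4.** For every state ρ, the quantity $\overline E{}_N^\alpha(\rho)$ is a nonnegative, nondecreasing and convex function of $s$. Conversely, let $f:[0,1]\to[0,\infty)$ be nondecreasing and convex, and let $\alpha_1,\dots,\alpha_k$ be distinct orders, with $s_i=1-1/\alpha_i$. Then there is a private state γ such that

$$f(s_i)\le\overline E{}_N^{\alpha_i}(\gamma)\le E_N^{\alpha_i}(\gamma)\le f(s_i)+\log(k+2)\qquad\text{for all }i.$$

**Proof.** In the first claim, only convexity is new. Consider two orders $\alpha',\alpha''$, and let $s=(1-\theta)s'+\theta s''$. Take nearly optimal positive definite states for these two orders, and apply Lemma 1(a) and (c) to their equal mixture. This gives

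$$E_N^\alpha(\rho)\le(1-\theta)E_N^{\alpha'}(\rho)+\theta E_N^{\alpha''}(\rho)+1.$$

The constant disappears on regularization.

For the converse, choose for each $j$ an affine function $a_j+b_js$, with $b_j\ge0$, that equals $f$ at $s_j$ and is at most $f$ at every $s_i$. Such a function is obtained by extending a segment of the piecewise linear interpolant of $f$ (for $k=1$, take a constant). The list of triples $(2^{a_j-1},2^{b_j},2^{b_j})$ has $\phi_{\mathcal L}(s)=\sum_j2^{a_j+b_js}$. Hence

$$2^{f(s_i)}<1+\phi_{\mathcal L}(s_i)\le(k+1)2^{f(s_i)},$$

and Proposition 2 completes the proof. ∎

**Corollary 2.** (a) A homogeneous linear inequality among finitely many regularized α-logarithmic negativities holds for all states if and only if it holds for all nonnegative, nondecreasing, convex functions of $s$.

(b) For $\alpha<\beta$ and $\varepsilon>0$, some private state γ has $E_N^\alpha(\gamma)\le\varepsilon$ and $\overline E{}_N^\beta(\gamma)\ge1/\varepsilon$.

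**Proof.** For (a), apply Theorem 4 to $\lambda f$ and let $\lambda\to\infty$. For (b), apply Proposition 2 to the single triple $(\varepsilon t^{-s}/4,t,t)$, with $s=1-1/\alpha$ and $t$ large. ∎

## VIII. Generalization to quantum channels

For a channel $\mathcal N_{A\to B}$, Ref. [1] defines $E_N^\alpha(\mathcal N)\equiv\sup_\psi E_N^\alpha(\mathcal N(\psi_{RA}))$, where the supremum is over pure states. At $\alpha=1$, this is the Holevo–Werner bound $\log\|T\circ\mathcal N\|_\diamond$ [23], where $T$ is the transpose.

Let $m(\mathcal N|\eta)$ be the least $m$ for which a C-PPT-P channel, given $\Phi_m\otimes\eta$, implements $\mathcal N$ exactly. Alice holds the input $A$, and Bob receives the output $B$. Let $C(\mathcal N|\boldsymbol\eta)\equiv\limsup_n\frac1n\log m(\mathcal N^{\otimes n}|\eta_n)$.

**Theorem 5.** The sequence $\boldsymbol\eta^\alpha$ in Theorem 3 can be chosen so that, for every finite-dimensional channel $\mathcal N$,

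$$C(\mathcal N|\boldsymbol\eta^\alpha)=\min_{\boldsymbol\eta\ \alpha\text{-negligible}}C(\mathcal N|\boldsymbol\eta)=\limsup_{n\to\infty}\frac1nE_N^\alpha(\mathcal N^{\otimes n}).$$

In particular, $C(\mathcal N|\boldsymbol\eta^1)=\log\|T\circ\mathcal N\|_\diamond$.

**Proof.** Alice can feed half of any pure state into a simulation. Hence (2) holds for channels, which gives the lower bound.

*Covering a channel.* Say that a list covers a channel with Choi operator $J_{RB}$ if Definition 3 holds with the following changes:

- The state ρ is replaced by $J_{RB}$.
- The operator σ satisfies $\operatorname{Tr}_B\sigma=I_R$ and $\sigma,\sigma^\Gamma\ge I_R\otimes\pi_B/2$.
- The trace conditions in (5) become $\operatorname{Tr}_BS_c\le w_cI_R$ and $\operatorname{Tr}_BS_c'\le w_cI_R$.

Proposition 3 then holds for channels with $|R||B|\le D$. Indeed, replace $\operatorname{Tr}_{AB}[\,\cdot\,]\otimes\pi$ by $\operatorname{Tr}_B[\,\cdot\,]\otimes\pi_B$ in (6) and (7). Every operator inequality in the proof is unchanged, and the trace norms that bound Ξ grow by a factor of at most $|R|$. In the construction of $\eta_n^\alpha$, we take $r$ large enough that this version also applies, for all $m\le2^{n^2}$.

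*Covering $\mathcal N^{\otimes n}$.* There is a permutation-invariant state $\zeta>0$ on $R^n$ such that $\xi\le g\zeta$ for every permutation-invariant state ξ, where $g=(n+1)^{|R|^2}$ [24]. If $M\ge0$ is permutation invariant, then taking ξ to be its normalized top eigenprojector gives

$$\|M\|_\infty\le g\operatorname{Tr}[\zeta M].\tag{10}$$

Let $J_n$ be the Choi operator of $\mathcal N^{\otimes n}$, and let $e=E_N^\alpha(\mathcal N^{\otimes n})$. The state $\rho=\zeta^{1/2}J_n\zeta^{1/2}$ is an output of $\mathcal N^{\otimes n}$ on a pure state, so $E_N^\alpha(\rho)\le e$. For large $n$, its dimension is at most $D=2^{n^2}$. By Lemma 2(a), it is covered by the dyadic list $\mathcal L'$ with weights $w_c'=9\ell\,2^e(t_ct_c')^{-s/2}$. Let $\sigma,X_c,S_c,S_c'$ be the corresponding operators.

Let $\mathcal T(Y)$ be the average of $\zeta^{-1/2}Y\zeta^{-1/2}$ over permutations of the $n$ pairs $RB$. This map is completely positive and commutes with Γ, and $\mathcal T(\rho^\Gamma)=J_n^\Gamma$. By (10), $\operatorname{Tr}_{B^n}\mathcal T(Y)\le g\operatorname{Tr}[Y]\,I$ for every $Y\ge0$. Define

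$$\hat\sigma=\frac{\mathcal T(\sigma)}{2g}+\Big(I-\frac{\operatorname{Tr}_{B^n}\mathcal T(\sigma)}{2g}\Big)\otimes\pi_{B^n}.$$

Then $\operatorname{Tr}_{B^n}\hat\sigma=I$, both $\hat\sigma$ and $\hat\sigma^\Gamma$ are at least $I\otimes\pi_{B^n}/2$, and $\mathcal T(\sigma)\le2g\hat\sigma$.

Apply $\mathcal T$ to all the operators $X_c,S_c,S_c'$. For the color $c=(0,0,0)$, which has $t_c=t_c'=1$ and $w_c'\ge1$, also add $(\mathcal T(\sigma)-\hat\sigma)/2$ to $\mathcal T(X_c)$, and add $g\hat\sigma$ to both $\mathcal T(S_c)$ and $\mathcal T(S_c')$. The block inequality in (4) is preserved, because $\pm(\mathcal T(\sigma)-\hat\sigma)\le2g\hat\sigma$. The resulting operators, together with $\hat\sigma$, show that $3g\mathcal L'$ covers $\mathcal N^{\otimes n}$.

Comparing with (9) at $\varepsilon=1/n$, we see that $m=\lceil864\,g\,\ell^4n\,2^e\rceil$ suffices. Here $\log m=e+O(\log n)$, which is less than $n^2$ for large $n$. This proves the upper bound. The last claim follows from the multiplicativity of the diamond norm [25]. ∎

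## IX. Conclusion

We have shown that the regularized α-logarithmic negativity is the exact C-PPT-P entanglement cost when α-negligible auxiliary states are free, both for finite-dimensional states and for the parallel simulation of channels. The order α thus specifies which states are regarded as nearly free. At $\alpha=\infty$, these states do not help. At $\alpha=1$, they reduce the cost of every state to its logarithmic negativity. The private states that achieve this also provide nearly optimal common ancestors, and they realize every admissible dependence on finitely many orders up to an additive constant that depends only on the number of orders.

Several questions remain. We do not know how small the auxiliary states can be made. Theorem 1 and Proposition 4 leave the coefficient of $\log\log D$ between $\min(s,1-s)$ and $4$. It would also be of interest to know whether Theorem 5 extends to sequential simulation, and whether the sequence $\boldsymbol\eta^\alpha$ can be replaced by a single state on a von Neumann algebra, a setting proposed in [1].
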